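# On the first-order evaluation complexity of nonconvex optimization with a fixed number of constraints and no constraint qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing a nonconvex function subject to $m$ nonconvex equality and inequality constraints. All Hessians are assumed bounded and Lipschitz continuous, and the objective bounded near the feasible set. We describe a deterministic method that uses only values and first derivatives and terminates within $O(\epsilon^{-7/4}|\log\epsilon|^{m+3})$ evaluations. It returns a scaled KKT point of primal and dual accuracy $\epsilon$ or, if the start is infeasible, possibly an approximate critical point of the constraint violation. No constraint qualification is needed. The bound depends on $m$ but not on the number of variables. For each fixed $m$ it matches, up to the logarithmic factor, the lower bound known for unconstrained problems. Every exponent larger than $7/4$ is attainable with a constant that is polynomial in $m$. Only evaluations are counted, not the cost of subproblems.

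**Key words.** evaluation complexity, constrained nonlinear optimization, degenerate constraints, accelerated first-order methods, quadratic maps

**AMS subject classifications.** 68Q25, 90C60, 90C30, 90C26, 65K05

## 1. Introduction

The cost of finding a point where the gradient of a nonconvex function has norm at most $\epsilon$ is now well understood. Suppose that the gradient and Hessian are Lipschitz continuous. Cubic regularization then needs $O(\epsilon^{-3/2})$ evaluations of second derivatives (Nesterov and Polyak (2006)). With first derivatives only, acceleration lowers the classical $O(\epsilon^{-2})$ bound to $O(\epsilon^{-7/4})$; see Carmon, Duchi, Hinder, and Sidford (2017) and, for the removal of a logarithm, Li and Lin (2023). Zhou (2026) proved that the exponent $7/4$ is optimal among deterministic first-order methods in unrestricted dimension.

Cartis, Gould, and Toint asked whether nonconvex constraints change such bounds. They obtained $O(\epsilon^{-2})$ for a first-order method (2014) and $O(\epsilon_d^{-3/2}\epsilon_p^{-1/2})$ for a second-order method (2015), where $\epsilon_p$ and $\epsilon_d$ are the primal and dual tolerances. Neither result needs a constraint qualification, but the second is still $O(\epsilon^{-2})$ when the tolerances are equal. For inequality constraints, Hinder and Ye (2024) reach an approximate Fritz John point in $O(\epsilon^{-7/4})$ iterations, each of which uses second derivatives. Jiang, He, Li, Hong, and Zhang (2026) obtain $O(\epsilon^{-7/4})$ with first derivatives, arithmetic included, for inequality constraints satisfying the linear independence constraint qualification.

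Constraints can also destroy acceleration. Hamaguchi, Marumo, and Takeda (2026) show that $\Omega(\epsilon^{-2})$ gradients are needed on high-dimensional polytopes when criticality is measured by the distance to the normal cone.

We show that acceleration survives any fixed number of constraints, however degenerate. Our problem is

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c_i(x)=0\ \ (i\in\mathcal E),\qquad c_i(x)\le 0\ \ (i\in\mathcal I), \tag{1.1}$$

with $m=|\mathcal E|+|\mathcal I|\ge1$. This is the problem of Cartis, Gould, and Toint (2015) when their convex set consists of bounds on slack variables. We do not treat general convex sets.

Let $J$ be the Jacobian of $c$. Let $\operatorname{viol}(x)$ be the Euclidean norm of the vector with entries $c_i(x)$ for $i\in\mathcal E$ and $\max[c_i(x),0]$ for $i\in\mathcal I$. We seek $x$ and $y$, with $y_i\ge0$ for $i\in\mathcal I$, such that

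$$\operatorname{viol}(x)\le\epsilon_p,\qquad \|\nabla f(x)+J(x)^Ty\|\le\epsilon_d\|(1,y)\|,\qquad \sum_i|y_ic_i(x)|\le\epsilon_p\|(1,y)\|. \tag{1.2}$$

With slacks $\max[-c_i(x),0]$, this implies the scaled KKT condition (3.26) of their paper, with dual tolerance $\epsilon_d+\epsilon_p$. From an infeasible start we also accept $x$ and $y$, with the same sign conditions and $\|y\|\le1$, such that

$$\operatorname{viol}(x)>\frac{\epsilon_p}{300},\qquad \|J(x)^Ty\|\le\epsilon_d,\qquad \langle y,c(x)\rangle\ge\max\left[\tfrac12\operatorname{viol}(x),\ \operatorname{viol}(x)-\epsilon_p\right]. \tag{1.3}$$

No step of length at most one then reduces the linearized violation by more than $\epsilon_p+\epsilon_d$. This is the type of certificate used in their 2014 paper. It is weaker than a small gradient of the violation.

An *evaluation* is the computation of $f$, $c$, $\nabla f$, and $J$ at one point. Under assumptions AS1 and AS2 of section 3, for fixed $m$ and $\epsilon_d^2\le\epsilon_p\le\epsilon_d$, we prove that

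$$O\left(\epsilon_d^{-3/2}\epsilon_p^{-1/4}\,|\log\epsilon_d|^{m+3}\right)$$

evaluations suffice, independently of $n$. This is smaller in order than the second-order bound quoted above, although no Hessian is evaluated. For $\epsilon_p=\epsilon_d$ it is optimal up to the logarithmic factor.

The difficulty is the following. An accelerated method takes steps of length about $\epsilon^{1/2}$, each of which reduces a fixed Lagrangian by about $\epsilon^{3/2}$. Such a step disturbs the constraints by about $\epsilon$. Without a constraint qualification, no cheap correction removes this much larger disturbance.

We therefore maintain a probability distribution on the multipliers and use a dichotomy.

- If a multiplier near the mean has many directions of negative curvature, these directions provide a correction that remains available wherever the iterate later moves. We store it and discount the multipliers that it rules out.
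- Otherwise the Lagrangian Hessians of all nearby multipliers are comparable, apart from a few directions. A single Krylov-type subspace then serves for all of them.

Several ingredients come from elsewhere. The two-phase target-following scheme is that of Cartis, Gould, and Toint (2014, 2015). The link between a large negative index and local solvability is classical in geometric control (Agrachev and Sarychev (1996)). The construction in Lemma 2.1(i) is due to Knill, Laflamme, and Viola (2000). Our potential draws on center-of-gravity cuts (Bertsimas and Vempala (2004)) and the entropic barrier (Bubeck and Eldan (2019)). Polynomial expansion of parametrized positive definite systems is used by Cohen, DeVore, and Schwab (2011). Proceeding as if a problem were convex until a counterexample appears follows Carmon et al. (2017).

Section 2 develops a step for least-norm problems. Section 3 applies it to (1.1), and section 4 discusses what remains open.

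## 2. An accelerated step for nonlinear least-norm problems

Let $\mathcal Y$ be a compact convex subset of the unit ball of $\mathbb R^p$ with nonempty interior, and define

$$\nu(z)\stackrel{\rm def}{=}\max_{y\in\mathcal Y}\langle y,z\rangle .$$

The function $\nu$ is Lipschitz continuous with constant one. We wish to reduce $\nu(r(x))$ for a smooth residual $r:\mathbb R^n\to\mathbb R^p$. When $\mathcal Y$ is the whole ball, this is the least-squares problem. Constants hidden in $O(\cdot)$ are absolute in this section.

### 2.1. A potential function for quadratic residuals

We begin with a quadratic residual

$$q(s)=q(0)+As+\tfrac12Q[s,s],\qquad Q[v,v']\stackrel{\rm def}{=}\big(\langle v,Q_lv'\rangle\big)_{l=1}^p, \tag{2.1}$$

where the matrices $Q_l$ are symmetric. We write $Q_y=\sum_ly_lQ_l$ and assume that

$$\|Q_y\|\le\|y\|\quad\text{for all } y\in\mathbb R^p. \tag{2.2}$$

The Jacobian of $q$ satisfies $q'(s)^Ty=A^Ty+Q_ys$. The data $q(0)$ and $A$ are known. The $Q_l$ are accessible only through *products*, each of which returns $Q_1v,\dots,Q_pv$ for one vector $v$.

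Fix $0<\delta\le\beta\le\frac14$ and an integer $k\ge1$. Here $\delta$ is a gradient tolerance, $\beta$ is a radius, and $k$ is the degree of an expansion. Define

$$G=1+\|q(0)\|+\|A\|,\qquad \ell=\log\frac{80G}{\delta^2},\qquad \theta=\frac13\Big(\frac{\delta^2}{G}\Big)^{1/k},\qquad \omega=\frac{\theta}{6\sqrt p}, \tag{2.3}$$

$$N=\Big\lceil\frac{480\,p\,\ell}{\omega^2}\Big\rceil,\qquad \alpha=\frac\beta N,\qquad \gamma=\frac\delta\alpha,\qquad \lambda=\gamma\alpha^2=\frac{\delta\beta}{N},\qquad \tau=\frac{12\lambda}{\omega^2}. \tag{2.4}$$

A *reserve* is a vector $w\in\mathbb R^p$, stored together with a subspace $S$ of dimension $(p+1)^2$, such that

$$Q[v,v]=\|v\|^2w\quad\text{for all } v\in S .$$

By (2.2), $\|w\|\le1$. A *state* consists of a point $u$ with $\|u\|\le\beta$ and a list $\mathcal W$ of at most $N$ reserves. With each state we associate the concave function

$$\psi(y)\stackrel{\rm def}{=}\langle y,q(u)\rangle+\alpha^2\sum_{w\in\mathcal W}\min[0,\langle y,w\rangle]. \tag{2.5}$$

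The first lemma shows how reserves are created and how they are used.

**Lemma 2.1.** *(i) Let $v_1,\dots,v_{(p+1)^3}$ be orthonormal, with $Q[v_i,v_j]=0$ for $i\ne j$. Suppose that $\langle v_i,Q_{\hat y}v_i\rangle<-\gamma$ for some $\hat y$ and all $i$. Then there is a reserve $w$ with $\langle\hat y,w\rangle<-\gamma$ whose subspace lies in the span of the $v_i$.*

*(ii) For every state there is an $s$ with $\|s\|\le2\beta$ and $\nu(q(s))=\max_{\mathcal Y}\psi$. It lies in the span of $u$ and the stored subspaces.*

*Proof.* (i) The theorem of Tverberg (1966) states that any family of at least $(t-1)(p+1)+1$ points of $\mathbb R^p$ can be partitioned into $t$ groups whose convex hulls have a common point. Apply it with $t=(p+1)^2$ to the points $Q[v_i,v_i]$, and call the common point $w$.

For group $j$, write $w=\sum\mu_iQ[v_i,v_i]$ as a convex combination over that group, and set $\bar v_j=\sum\sqrt{\mu_i}\,v_i$. The $\bar v_j$ are orthonormal, $Q[\bar v_j,\bar v_j]=w$, and $Q[\bar v_i,\bar v_j]=0$ for $i\neq j$. Their span is the required subspace. The inequality for $w$ follows by averaging.

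(ii) By the minimax theorem,

$$\max_{\mathcal Y}\psi=\min_{0\le t_w\le\alpha^2}\ \nu\Big(q(u)+\sum_{w\in\mathcal W}t_ww\Big).$$

By Carathéodory's theorem, an optimal sum can be rewritten as $\sum_jt_jw_j$, using at most $p+1$ reserves, with $t_j\ge0$ and $\sum_jt_j\le N\alpha^2$. Choose in turn a unit vector $v_j$ in the subspace of $w_j$ such that

$$q'(u)v_j=0,\qquad Q[v_i,v_j]=0\quad\text{and}\quad\langle v_i,v_j\rangle=0\quad\text{for } i<j .$$

This is possible because there are at most $p+p(p+1)<(p+1)^2$ homogeneous linear conditions. The point $s=u+\sum_j\sqrt{2t_j}\,v_j$ satisfies $q(s)=q(u)+\sum_jt_jw_j$ and $\|s-u\|^2\le2N\alpha^2\le\beta^2$. $\square$

It is therefore enough to reduce $\max_{\mathcal Y}\psi$. We do so by reducing the potential

$$\Phi\stackrel{\rm def}{=}\tau\log\Big(\frac1{\operatorname{vol}\mathcal Y}\int_{\mathcal Y}e^{\psi(y)/\tau}\,dy\Big). \tag{2.6}$$

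Let $\mathbb P$ and $\mathbb E$ refer to the log-concave distribution on $\mathcal Y$ with density proportional to $e^{\psi/\tau}$. Denote its mean by $\bar y$ and its positive definite covariance matrix by $\Sigma$.

Linear images of log-concave distributions are log-concave. We use three facts from Lovász and Vempala (2007, section 5) about a real log-concave variable $X$ of mean zero and variance one: $\mathbb P(X\le0)\ge1/e$, the density of $X$ is at most one, and $\mathbb P(|X|>t)\le e^{1-t}$. The last gives $\mathbb E|X|^j\le e\,j!$. Hence

$$\mathbb P\big(X\le-\tfrac16\big)\ge\tfrac15,\qquad \mathbb Ee^{tX}\le1+\frac{et^2}{1-t}\le1+6t^2\quad\text{for } 0\le t\le\tfrac12. \tag{2.7}$$

**Lemma 2.2.** *The following hold in every state.*

*(i) $\max_{\mathcal Y}\psi\le\Phi+\delta\beta/20$ and $\langle\bar y,q(u)\rangle\ge\Phi$.*

*(ii) Let $\hat y=\bar y+\Sigma^{1/2}z$ with $\|z\|\le\frac16$. Then $\hat y$ lies in the interior of $\mathcal Y$. Appending a reserve $w$ with $\langle\hat y,w\rangle<-\gamma$ reduces $\Phi$ by at least $\lambda/10$.*

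*(iii) Suppose that $\omega\|\Sigma^{1/2}h\|\le-\langle\bar y,h\rangle\le\lambda$. Replacing $q(u)$ by $q(u)+h$ reduces $\Phi$ by at least $\frac12|\langle\bar y,h\rangle|$.*

*Proof.* (i) The Lipschitz constant of $\psi$ is at most $\|q(u)\|+N\alpha^2\le G$. Let $y_*$ maximize $\psi$ on $\mathcal Y$. Restricting the integral in (2.6) to $y_*+e^{-\ell}(\mathcal Y-y_*)$ gives

$$\Phi\ge\psi(y_*)-2Ge^{-\ell}-\tau p\ell .$$

By (2.3) and (2.4), each subtracted term is at most $\delta\beta/40$. Next, $\mathbb Ee^{-\psi/\tau}=e^{-\Phi/\tau}$, so Jensen's inequality yields $\Phi\le\mathbb E\psi\le\langle\bar y,q(u)\rangle$.

(ii) By (2.7), every closed half-space with $\hat y$ on its boundary has probability at least $\frac15$. Thus $\hat y$ is interior to $\mathcal Y$. The new term of $\psi$ is nonpositive everywhere, and it is at most $-\gamma\alpha^2=-\lambda$ on the half-space $\langle y-\hat y,w\rangle\le0$. Since $\lambda\le\tau$, the change in $\Phi$ is at most

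$$\tau\log\big(1-\tfrac15(1-e^{-\lambda/\tau})\big)\le-\lambda/10 .$$

(iii) We have $\|\Sigma^{1/2}h\|/\tau\le\lambda/(\omega\tau)=\omega/12$. By (2.7), the change in $\Phi$ is

$$\tau\log\mathbb Ee^{\langle y,h\rangle/\tau}\le\langle\bar y,h\rangle+\frac6\tau\|\Sigma^{1/2}h\|^2\le\langle\bar y,h\rangle+\frac\omega2\|\Sigma^{1/2}h\|\le\tfrac12\langle\bar y,h\rangle.\qquad\square$$

### 2.2. Finding a reserve or a sufficient subspace

In a given state, we call the $2p$ points $\bar y\pm\frac16\Sigma^{1/2}e_i$ the *test multipliers*, the $e_i$ being the coordinate vectors. We also define the smaller ellipsoid

$$\mathcal D\stackrel{\rm def}{=}\{\bar y+\Sigma^{1/2}z:\ \|z\|\le\omega\}.$$

**Lemma 2.3.** *In every state, $O\big(p^{11}\binom{p+k}{k}(k+\ell)\sqrt{\beta/\delta}\big)$ products suffice to compute one of the following, together with the products of a basis of the subspace concerned:*

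*(i) a reserve $w$ with $\langle\hat y,w\rangle<-\gamma$ for some test multiplier $\hat y$;*

*(ii) a subspace $T$ with this property: whenever $y\in\mathcal D$, $s\in T$, $\|s\|\le\alpha$, and the vector*

$$\zeta=q'(u+s)^Ty+2\gamma s \tag{2.8}$$

*is orthogonal to $T$, we have $\|\zeta\|\le\delta$.*

*Proof.* Call a unit vector $v$ *negative* if $\langle v,Q_{\hat y}v\rangle<-\gamma$ for some test multiplier $\hat y$. We keep a list $v_1,v_2,\dots$ of negative vectors, initially empty, and perform passes as follows.

*Description of a pass.* Let $U$ be spanned by the listed vectors $v_i$ and all the $Q_lv_i$. Let $\Pi$ be the orthogonal projector onto $U^\perp$. Define

$$\mathcal R=\Pi\Big(\operatorname{range}q'(u)^T+\sum_lQ_lU\Big),\qquad P_y=\Pi Q_y\Pi+2\gamma I\ \ \text{on }U^\perp,\qquad P=P_{\bar y}.$$

Put $K=2+1/\gamma$, so that $K\le3\beta/\delta$. A scaled Chebyshev polynomial provides a polynomial $\pi$ of degree less than $d=\lceil\sqrt K\log(2/\theta)\rceil$ such that

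$$|1-t\pi(t)|\le\theta\quad\text{for all } t\in[\gamma,1+2\gamma]. \tag{2.9}$$

For $g\in\mathcal R$, consider the recurrence

$$b_0(y,g)=0,\qquad b_{j+1}(y,g)=b_j(y,g)+\pi(P)\big(g-P_yb_j(y,g)\big),\qquad 0\le j<k. \tag{2.10}$$

Each $b_j$ is linear in $g$ and is a polynomial in $y$ of degree at most $k$. For given $g$ it therefore has at most $\binom{p+k}{k}$ vector coefficients.

Compute these coefficients for each $g$ in a basis of $\mathcal R$, and let $V$ be the span of those of $b_k$. Apply every $\Pi Q_l$ once more to the coefficients of $b_k$. Let $Z\subseteq U^\perp$ be spanned by $\mathcal R$ and by the inputs and outputs of all applications of $P$ and of the $\Pi Q_l$ in this computation.

Form the products of bases of $U$ and $Z$. If $Z$ contains a negative vector, add it to the list and start another pass. Otherwise return $T=U\oplus V$.

*If the list becomes long.* Each new vector belongs to the current $U^\perp$. The list is therefore orthonormal, and $Q[v_i,v_j]=0$ for $i\ne j$. We stop if its length reaches $2p(p+1)^3$. One test multiplier then accounts for $(p+1)^3$ of the vectors, and Lemma 2.1(i) gives alternative (i).

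*If $Z$ contains no negative vector.* Replace each $\Pi Q_l\Pi$ by its compression to $Z$. By the definition of $Z$, this changes neither the polynomials (2.10) nor the vectors $P_yb$ with $b\in V$. We may thus regard all operators as acting on $Z$.

On this space $Q_{\hat y}+\gamma I\succeq0$ for every test multiplier. It follows that

$$\gamma I\preceq P\preceq(1+2\gamma)I,\qquad -6P\preceq Q_{\Sigma^{1/2}e_i}\preceq6P .$$

Since $\|z\|_1\le\sqrt p\,\omega=\theta/6$ when $\|z\|\le\omega$, we obtain

$$-\theta P\preceq P_y-P\preceq\theta P\quad\text{for all } y\in\mathcal D. \tag{2.11}$$

Let $y$, $s$, and $\zeta$ be as in alternative (ii). Write $s=a+b$ with $a\in U$ and $b\in V$, and put $g=-\Pi\big(q'(u)^Ty+Q_ya\big)$. Then $g\in\mathcal R$ and $\|g\|\le\|A\|+\beta+\alpha\le G$. Since $\zeta\perp U$,

$$\zeta=\Pi\zeta=P_yb-g .$$

Since also $\zeta\perp V$, the vector $b$ is the best approximation from $V$ to $b_*=P_y^{-1}g$ in the norm $\|v\|_{P_y}=\langle v,P_yv\rangle^{1/2}$.

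The errors $b_j-b_*$ in (2.10) are multiplied at each step by $I-\pi(P)P-\pi(P)(P_y-P)$. By (2.9) and (2.11), this operator has norm at most $\theta+(1+\theta)\theta\le3\theta$ with respect to $\|\cdot\|_P$. Using (2.11), $\theta\le\frac13$, and $b_k(y,g)\in V$, we deduce that

$$\|b-b_*\|_{P_y}\le\|b_k(y,g)-b_*\|_{P_y}\le\sqrt2\,(3\theta)^k\|b_*\|_{P_y}.$$

The condition number of $P_y$ is at most $2K$, and $(3\theta)^k=\delta^2/G$. Therefore

$$\|\zeta\|\le2\sqrt K\,(3\theta)^k\|g\|\le2\sqrt{3\beta\delta}\;\delta\le\delta .$$

*Cost.* There are $O(p^4)$ passes. In each, $\dim U=O(p^5)$ and $\dim\mathcal R=O(p^6)$. Every coefficient in every step of (2.10) contributes $O(p+d)$ vectors to $Z$. A pass thus needs $O\big(p^7\binom{p+k}{k}kd\big)$ products. Finally, $kd=O\big((k+\ell)\sqrt{\beta/\delta}\big)$. $\square$

The proof uses positive definiteness only on the explored space $Z$. No randomized eigenvalue test is needed.

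### 2.3. The algorithm for quadratic residuals

> **Algorithm 2.1: Step for the quadratic residual (2.1)**
>
> **Step 0: Initialization.** Set $u=0$ and let $\mathcal W$ be empty.
>
> **Step 1: Test for decrease.** If $\Phi\le\nu(q(0))-\delta\beta/10$, return the point given by Lemma 2.1(ii).
>
> **Step 2: Exploration.** Apply Lemma 2.3. If it yields a reserve, append it to $\mathcal W$ and go to Step 1.
>
> **Step 3: Subspace minimization.** With $h(s)=q(u+s)-q(u)$, find a solution $s$ of
> $$\min_{s\in T}\ \max_{y\in\mathcal D}\langle y,h(s)\rangle+\gamma\|s\|^2\quad\text{subject to}\quad\langle\bar y,h(s)\rangle\ge-\lambda. \tag{2.12}$$
> If the constraint is active, replace $u$ by $u+s$ and go to Step 1. Otherwise return $u+s$, together with a $y\in\mathcal D$ for which (2.8) is orthogonal to $T$.

**Lemma 2.4.** *Algorithm 2.1 is well defined and uses*

$$O\Big(p^{13}\binom{p+k}{k}\Big(\frac G{\delta^2}\Big)^{2/k}\ell\,(k+\ell)\sqrt{\frac\beta\delta}\Big) \tag{2.13}$$

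*products. It returns either*

*(a) a point $s$ with $\|s\|\le2\beta$ and $\nu(q(s))\le\nu(q(0))-\delta\beta/20$, or*

*(b) a point $s$ with $\|s\|\le\beta$ and a $y$ in the interior of $\mathcal Y$ such that $\|q'(s)^Ty\|\le3\delta$ and*

$$\nu(q(0))-\tfrac12\beta^2\le\langle y,q(s)\rangle\le\nu(q(s))\le\nu(q(0))+\tfrac12\beta^2 .$$

*Proof.* The objective of (2.12) equals $\langle\bar y,h(s)\rangle+\omega\|\Sigma^{1/2}h(s)\|+\gamma\|s\|^2$. It is coercive on the closed feasible set and vanishes at the feasible point $s=0$. A solution therefore exists, and it satisfies

$$\omega\|\Sigma^{1/2}h(s)\|+\gamma\|s\|^2\le-\langle\bar y,h(s)\rangle\le\lambda .$$

Hence $\|s\|\le\alpha$ and Lemma 2.2(iii) applies. If the constraint is inactive, the first-order necessary condition for (2.12) supplies the required $y$.

Initially $\Phi\le\nu(q(0))$. By Lemma 2.2(ii) and (iii), every return to Step 1 reduces $\Phi$ by at least $\lambda/10=\delta\beta/(10N)$. Step 2 is thus executed at most $N$ times. In particular, $\|u\|\le N\alpha=\beta$ and $|\mathcal W|\le N$ throughout, and a point returned in Step 3 has norm at most $\beta$. Since $N=O(p^2\ell/\theta^2)$, Lemma 2.3 gives (2.13).

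Termination in Step 1 gives (a), by Lemmas 2.1(ii) and 2.2(i).

Consider termination in Step 3, and write $u^+=u+s$. Lemma 2.3 gives

$$\|q'(u^+)^Ty\|\le\delta+2\gamma\alpha=3\delta .$$

Moving to $u^+$ does not increase $\Phi$. Apply Lemma 2.2(i) after and before this move, respectively, and recall that the test in Step 1 failed. Since $\delta\le\beta$ and $N\ge480$, we find

$$\nu(q(u^+))\le\nu(q(0))+\frac{\delta\beta}{20}+N\alpha^2\le\nu(q(0))+\frac{\beta^2}{10},$$

$$\langle\bar y,q(u^+)\rangle\ge\nu(q(0))-\frac{\delta\beta}{10}-\lambda\ge\nu(q(0))-\frac{\beta^2}5 .$$

Finally, $2\bar y-y\in\mathcal D\subset\mathcal Y$, so that

$$\langle y,q(u^+)\rangle\ge2\langle\bar y,q(u^+)\rangle-\nu(q(u^+))\ge\nu(q(0))-\tfrac12\beta^2.\qquad\square$$

### 2.4. General residuals

We now replace products by differences of Jacobians.

**Theorem 2.5.** *Let $r:\mathbb R^n\to\mathbb R^p$ be twice continuously differentiable. Suppose that, for every unit vector $y$, the Hessian of $\langle y,r\rangle$ has norm at most $\frac12$ and Lipschitz constant at most $\frac12$. Let*

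$$0<\delta\le\beta,\qquad 40\beta^2\le\delta. \tag{2.14}$$

*Given $x$, put $G=1+\|r(x)\|+\|r'(x)\|$. With a number of evaluations of $r$ and $r'$ bounded by (2.13), one can compute a point $x^+$ with $\|x^+-x\|\le2\beta$ such that either*

$$\nu(r(x^+))\le\nu(r(x))-\delta\beta/40, \tag{2.15}$$

*or, for a computed $y$ in the interior of $\mathcal Y$,*

$$\|r'(x^+)^Ty\|\le4\delta,\qquad \langle y,r(x^+)\rangle\ge\nu(r(x))-\beta^2,\qquad \nu(r(x^+))\le\nu(r(x))+\beta^2. \tag{2.16}$$

*Proof.* Condition (2.14) implies $\beta\le1/40$. Run Algorithm 2.1 with $q(0)=r(x)$ and $A=r'(x)$, and answer its requests for products as follows.

Maintain an orthonormal basis $a_1,a_2,\dots$ of the span of the vectors requested so far. When $a_j$ is added, evaluate $r'(x+\eta a_j)$, where $\eta=\beta/(3\sqrt n)$. Define the components of $Q_la_j$ along $a_1,\dots,a_{j-1}$ by symmetry. Define its component orthogonal to these vectors to be that of

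$$\big(\nabla r_l(x+\eta a_j)-\nabla r_l(x)\big)/\eta .$$

All requests are answered by linearity, at a cost of at most one evaluation each.

At most $n$ basis vectors are ever added. Complete each $Q_l$ to a symmetric matrix by using the compression of $\nabla^2r_l(x)$ on their orthogonal complement. The run just described is exactly the run of Algorithm 2.1 on the resulting quadratic $q$.

For a unit vector $y$, each difference quotient of $\nabla\langle y,r\rangle$ has error at most $\eta/4$. Estimating in the Frobenius norm, we obtain

$$\|Q_y-\nabla^2\langle y,r\rangle(x)\|\le\sqrt{2n}\,\eta/4\le\beta/6 .$$

Thus (2.2) holds and Lemma 2.4 applies. Taylor's theorem gives

$$\|r(x+s)-q(s)\|\le\beta^3\ \ \text{if }\|s\|\le2\beta,\qquad \|r'(x+s)-q'(s)\|\le\beta^2\ \ \text{if }\|s\|\le\beta. \tag{2.17}$$

Set $x^+=x+s$. By (2.14) and (2.17), outcomes (a) and (b) imply (2.15) and (2.16), respectively. $\square$

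## 3. The general nonlinear optimization problem

We return to (1.1), with starting point $x_0$, and write $F=(f,c)$.

**AS1** $F$ is twice continuously differentiable. There is a known $L\ge1$ such that, for every unit vector $z\in\mathbb R^{m+1}$, the Hessian of $\langle z,F\rangle$ has norm at most $L$ and Lipschitz constant at most $L$ on $\mathbb R^n$.

**AS2** $f(x)\ge f_{\rm low}$ whenever $\operatorname{viol}(x)\le1$. If $x_0$ is infeasible, then $f\le f_{\rm up}$ on the same set. If $x_0$ is feasible, we set $f_{\rm up}=f(x_0)$.

In the algorithm and the proofs below, we divide $F$, $f_{\rm low}$, and $f_{\rm up}$ by $2L$, so that Theorem 2.5 applies. Conditions (1.2) and (1.3) refer to the original functions. For $\epsilon_d^2\le\epsilon_p\le\epsilon_d<1$, the choices

$$\delta=\frac{\epsilon_d}{40L},\qquad \beta=\frac1{40}\sqrt{\frac{\epsilon_p}{L}},\qquad \rho=4\beta^2 \tag{3.1}$$

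satisfy (2.14).

> **Algorithm 3.1: Accelerated two-phase algorithm for (1.1)**
>
> Set $x=x_0$.
>
> **Phase 1.** While $\operatorname{viol}(x)>\rho$, apply Theorem 2.5 at $x$ with
> $$r=c,\qquad \mathcal Y=\{y\in\mathbb R^m:\ \|y\|\le1,\ y_i\ge0\ (i\in\mathcal I)\}.$$
> If it yields (2.15), replace $x$ by $x^+$. Otherwise terminate with $x^+$ and $y$.
>
> **Phase 2.** Repeat the following.
>
> 1. Set $t=t(x)\stackrel{\rm def}{=}f(x)-\sqrt{\rho^2-\operatorname{viol}(x)^2}$.
> 2. Apply Theorem 2.5 at $x$ with
> $$r=(f-t,\ c),\qquad \mathcal Y=\{z\in\mathbb R^{m+1}:\ \|z\|\le1,\ z_i\ge0\ (i\in\{0\}\cup\mathcal I)\}.$$
> If it yields (2.15), replace $x$ by $x^+$. Otherwise let $z$ be the multiplier returned, and terminate with $x^+$ and $y=(z_1,\dots,z_m)/z_0$.

The final division is legitimate because $z$ is interior to $\mathcal Y$.

**Lemma 3.1.** *Suppose that AS1 and AS2 hold. Then Algorithm 3.1 is well defined and applies Theorem 2.5 at most*

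$$2+\frac{40}{\delta\beta}\big(\operatorname{viol}(x_0)+f_{\rm up}-f_{\rm low}+\rho\big)$$

*times.*

*Proof.* In Phase 1, $\nu(r(x))=\operatorname{viol}(x)$. Each nonterminal iteration reduces this quantity by at least $\delta\beta/40$.

In Phase 2,

$$\nu\big(f(x)-t,\,c(x)\big)^2=\max[f(x)-t,0]^2+\operatorname{viol}(x)^2 .$$

If $\operatorname{viol}(x)\le\rho$, then $t(x)$ is the smallest $t$ for which this expression is at most $\rho^2$, and equality holds at $t(x)$. After a nonterminal iteration, (2.15) gives $\operatorname{viol}(x^+)\le\rho$ and, by the Lipschitz continuity of $\nu$,

$$\nu\big(f(x^+)-t(x)+\delta\beta/40,\ c(x^+)\big)\le\rho .$$

Hence $t(x^+)\le t(x)-\delta\beta/40$. By AS2, all targets lie in $[f_{\rm low}-\rho,\ f_{\rm up}]$. $\square$

**Lemma 3.2.** *Termination in Phase 1 gives (1.3), and termination in Phase 2 gives (1.2).*

*Proof.* In Phase 1, $\operatorname{viol}(x)>4\beta^2$. Then (2.16) gives $\|J(x^+)^Ty\|\le4\delta$, $\operatorname{viol}(x^+)\ge\langle y,c(x^+)\rangle>3\beta^2$, and

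$$\langle y,c(x^+)\rangle\ge\max\big[\tfrac35\operatorname{viol}(x^+),\ \operatorname{viol}(x^+)-2\beta^2\big].$$

Multiplying by $2L$ and using (3.1) yields (1.3).

In Phase 2, $\nu(r(x))=4\beta^2$. Write $r^+=r(x^+)$. By (2.16), $\operatorname{viol}(x^+)\le\nu(r^+)\le5\beta^2$. The sign conditions on $z$ and the Cauchy–Schwarz inequality give

$$3\beta^2\le\langle z,r^+\rangle\le\sum_i\max[z_ir_i^+,0]\le\|z\|\,\nu(r^+)\le5\beta^2\|z\| .$$

Thus $\|z\|\ge\frac35$ and $\|F'(x^+)^Tz\|\le7\delta\|z\|$. Moreover,

$$\sum_i|z_ir_i^+|=2\sum_i\max[z_ir_i^+,0]-\langle z,r^+\rangle\le10\beta^2\|z\| .$$

Restoring the factor $2L$ and dividing the last two bounds by $z_0$ yields (1.2). $\square$

We can now state the main result.

**Theorem 3.3.** *Suppose that AS1 and AS2 hold and that $0<\epsilon_d^2\le\epsilon_p\le\epsilon_d<1$. Let $\Lambda=\log(3/\epsilon_d)$, and let $k$ be an integer with $1\le k\le\Lambda$. Then Algorithm 3.1 returns a pair satisfying (1.2) or (1.3) after at most*

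$$\kappa\,(m+1)^{13}\binom{m+1+k}{k}\,\epsilon_d^{-8/k}\,\Lambda^2\;\epsilon_d^{-3/2}\epsilon_p^{-1/4} \tag{3.2}$$

*evaluations of $f$, $c$, and their first derivatives. If $x_0$ is feasible, (1.2) holds. The constant $\kappa$ depends only on upper bounds for $L$, $f_{\rm up}-f_{\rm low}$, $\|c(x_0)\|$, and $\|F'(x_0)\|$.*

*In particular, for fixed $m$ and $k=\lfloor\Lambda\rfloor$, the number of evaluations is $O\big(\epsilon_d^{-3/2}\epsilon_p^{-1/4}\Lambda^{m+3}\big)$.*

*Proof.* Constants here depend on the four quantities listed. By Lemma 3.1 there are $O(1/(\delta\beta))$ iterations, each moving $x$ by at most $2\beta$. All iterates are therefore within $O(1/\delta)$ of $x_0$.

By AS1, $\|F'(x)\|=O(1/\delta)$ and $\|c(x)\|=O(1/\delta^2)$ at every iterate. Also $0\le f(x)-t(x)\le\rho$. Hence $G=O(1/\delta^2)$ and $\ell=O(\Lambda)$ in every application of Theorem 2.5. Multiplying (2.13), with $p\le m+1$, by the number of iterations gives (3.2). Lemma 3.2 gives the termination conditions, and Phase 1 is skipped when $x_0$ is feasible.

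For $k=\lfloor\Lambda\rfloor$, we have $\epsilon_d^{-8/k}\le e^{16}$ and $\binom{m+1+k}{k}\le(k+1)^{m+1}$, which proves the last statement. $\square$

If instead $k$ is fixed and $\epsilon_p=\epsilon_d=\epsilon$ is small, (3.2) is $O\big(m^{k+13}\epsilon^{-7/4-8/k}|\log\epsilon|^2\big)$. Every exponent larger than $7/4$ is therefore attainable with polynomial dependence on $m$.

**Corollary 3.4.** *Fix $\mathcal E$ and $\mathcal I$, and let $\epsilon_p=\epsilon_d=\epsilon\to0$. Consider the problems, of any dimension, that satisfy AS1 and AS2 with $L=1$, feasible $x_0$, $f_{\rm up}-f_{\rm low}\le1$, $\|c(x_0)\|\le1$, and $\|F'(x_0)\|\le2$. The best worst-case number of evaluations with which a deterministic first-order method can attain (1.2) on this class lies between*

$$\Omega\big(\epsilon^{-7/4}\big)\qquad\text{and}\qquad O\big(\epsilon^{-7/4}|\log\epsilon|^{m+3}\big).$$

*Proof.* The upper bound is Theorem 3.3. For the lower bound we use Zhou (2026, Theorem 5.2). It shows that every deterministic method using values and gradients needs $\Omega(\epsilon^{-7/4})$ evaluations, in the worst case, to reach $\|\nabla f\|\le\epsilon$. This holds over functions of unrestricted dimension with $f(x_0)-\inf f\le1$ whose gradient and Hessian have Lipschitz constant one.

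Such a function satisfies $\|\nabla f(x_0)\|\le\sqrt2$. Append $m$ variables, initially zero, and let $c_i$ be the $i$th of them. The resulting problem belongs to the stated class. For it, (1.2) gives $\|\nabla f\|^2+\|y\|^2\le\epsilon^2(1+\|y\|^2)$, and hence $\|\nabla f\|\le\epsilon$. $\square$

We finally show that equality constraints need be counted only to the extent that they are degenerate.

**AS3** There are a known $\sigma>0$ and an integer $m_0\ge0$ such that, whenever $\operatorname{viol}(x)\le1$, the matrix $J_{\mathcal E}(x)J_{\mathcal E}(x)^T$ has at most $m_0$ eigenvalues smaller than $\sigma^2$.

**Theorem 3.5.** *Suppose that AS1–AS3 hold, that $x_0$ is feasible, and that $\epsilon_p=\epsilon_d=\epsilon<1$. Then (1.2) can be attained within the bound (3.2) with $m$ replaced by $|\mathcal I|+m_0$, where $\kappa$ now also depends on $\sigma$.*

*Proof.* After scaling, replace $\sigma$ by $\min[1,\sigma/(2L)]$. For a large absolute constant $C$, take

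$$\delta=\frac{\sigma\epsilon}{CL},\qquad \beta^2=\frac{\sigma\delta}C,\qquad \rho=4\beta^2 .$$

Then (2.14) holds, $\beta\le\sigma/C$, and $\delta$ and $\beta$ are no larger than in (3.1). We modify the Phase 2 step. Constants in $O(\cdot)$ are absolute in this proof.

*The reduced problem.* Let $q$ be the quadratic model of $r$ at $x$, constructed as in the proof of Theorem 2.5, and let $A=r'(x)$. After an orthogonal transformation of the equalities, split $r$ into two blocks $(r_1,r_2)$. The first has $p\le1+|\mathcal I|+m_0$ components. The second consists of equalities whose Jacobian $A_2$ has full row rank and pseudoinverse satisfying $\|A_2^+\|\le1/\sigma$.

Let $\mathcal L$ be the orthogonal complement of the range of $AA_2^+$. Since $A_2A_2^+=I$, it is a graph over the first block. Thus $\dim\mathcal L=p$, the set $\mathcal Y\cap\mathcal L$ has nonempty interior in $\mathcal L$, and $z_0>0$ on that interior. By the minimax theorem, the support function of $\mathcal Y\cap\mathcal L$ is

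$$\tilde\nu(v)=\min_\xi\ \nu(v+AA_2^+\xi)\le\nu(v).$$

The minimum is attained because $\nu(v+AA_2^+\xi)\ge\|v_2+\xi\|$.

If $\tilde\nu(q(0))\le\rho-\delta\beta/20$, set $s=0$. Otherwise obtain $s$ from Algorithm 2.1, applied with the set $\mathcal Y\cap\mathcal L$ to the restriction of $q$ to $\ker A_2$, projected orthogonally onto $\mathcal L$.

*The correction.* Let $\xi$ attain the minimum defining $\tilde\nu(q(s))$, and put $x^+=x+s+A_2^+\xi$. Since $\tilde\nu(q(s))\le5\beta^2$ and $\|q_2(s)\|\le\rho+2\beta^2$, we have $\|\xi\|\le11\beta^2$. Hence $\|x^+-x\|\le3\beta$ and, by (2.17),

$$\|r(x^+)-q(s)-AA_2^+\xi\|=O(\beta^3/\sigma)=O(\delta\beta/C). \tag{3.3}$$

For large $C$ this gives (2.15), unless Algorithm 2.1 ended with outcome (b) and a multiplier $z\in\mathcal L$.

In that case $A^Tz\in\ker A_2$. The component of $q'(s)^Tz=A^Tz+Q_zs$ orthogonal to $\ker A_2$ therefore equals $A_2^T\mu$ for some $\mu$ with $\|\mu\|\le\beta/\sigma$. Put $z'=z-(0,\mu)$, which preserves all sign conditions. Then $\|q'(s)^Tz'\|\le3\delta+\beta^2/\sigma$. By (2.17) and (3.3),

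$$\|r'(x^+)^Tz'\|\le3\delta+O(\beta^2/\sigma),\qquad \langle z',r(x^+)\rangle=\langle z,q(s)\rangle+O(\beta^3/\sigma).$$

Since $\rho-\delta\beta/20<\tilde\nu(q(0))\le\rho$, these estimates and (3.3) give (2.16) for $z'$ when $C$ is large. The proofs of Lemmas 3.1 and 3.2 and Theorem 3.3 now apply with the smaller value of $p$. $\square$

## 4. Conclusions and perspectives

For any fixed number of equality and inequality constraints, and with bounded Lipschitz Hessians, the deterministic first-order complexity of reaching a scaled KKT point from a feasible start has exponent exactly $7/4$ at equal tolerances. This is the unconstrained exponent, and neither nonconvexity nor degeneracy of the constraints changes it. The same is true for any number of equalities, provided their Jacobian has a bounded number of small singular values.

Three questions remain open here. We do not know whether the dependence on $m$ can be removed without AS3. We have not shown that the factor $\epsilon_p^{-1/4}$ is necessary when $\epsilon_p$ is much smaller than $\epsilon_d$. Finally, the corrections of Lemma 2.1 need not respect an additional convex set, so the full formulation of Cartis, Gould, and Toint (2015) requires a further idea.

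The method is meant to establish a bound. It uses exact arithmetic and a known Lipschitz constant. Its integrals over multipliers, Tverberg partitions, and subspace minimizations need no evaluations of the problem functions, but they may be expensive, and we have not tried to reduce the power of $m$.
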